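\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\SRG}{\mathrm{SRG}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title{Exact Conditions for Uniform Robust Stability of Cactus Networks with $\theta$-Symmetric SRG Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\theta$-symmetric scaled relative graph (SRG) is known to give an exact robust stability condition for a single loop with constant symmetric phase bounds, but only sufficient conditions for cactus networks. We give a necessary and sufficient condition for uniform robust stability on every cactus graph of stable $m\times m$ linear time-invariant systems. One vertex may carry an arbitrary known system. Every other vertex is either a known multiple of the identity or uncertain, with its $\theta$-symmetric SRG confined to a compact star-shaped region that satisfies a regularity assumption. The regions and their symmetry axes may vary with frequency and from vertex to vertex. The condition is a recursion on sets of dimension at most three, and it contains no free parameters. Its necessity rests on a real rational interpolation theorem, which settles the open interpolation problem for constant asymmetric phase bounds of positive width at finite nonzero frequencies. When all known vertices are multiples of the identity, three channels decide uniform robust stability for every larger number of channels. Two channels do not suffice in general, and no fixed number suffices for all graphs.
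\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ graphical} stability test replaces each component of a system by a set, and then combines the sets. For scalar components, this loses nothing when each uncertain quantity occurs only once in the combination. That observation underlies the tree structured decomposition of Barmish, Ackermann and Hu \cite{BAH}. Multivariable components also act on directions, and it is less clear which sets and which rules of combination lose nothing.

For two components the matrix problem is well understood. Separation of Davis--Wielandt (DW) shells \cite{Davis,Lestas} is equivalent to nonsingularity under all unitary similarities \cite{Liang,Phantom}. The scaled relative graph (SRG) \cite{Ryu,Chaffey} and its $\theta$-symmetric variant are planar projections of the shell \cite{Phantom}. Zhang, Zhao, Braun and Chen \cite{Symmetry} showed that the projection is exact for one uncertain matrix bounded by a $\theta$-symmetric region, and deduced sufficient conditions for systems. For more components, sufficient conditions have been obtained from diagonal stability on cactus graphs \cite{Arcak}, from segmental phases \cite{Cyclic}, and from compositional gain and phase bounds \cite{Ponomarev}.

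The closest work is that of Yang, Chen and Qiu \cite{YCQ}. Their Theorem~7 is a necessary and sufficient condition for one loop whose uncertain components have constant gain bounds and constant phase bounds symmetric about zero. Their Theorem~8 is a sufficient condition for sunflower graphs, which they apply layer by layer to cactus graphs. It uses chord and arc hulls, and it requires phase parameters whose sums agree over the petals at each hub. They leave open the choice of these parameters \cite[Remark~5]{YCQ} and the interpolation problem for asymmetric phase bounds \cite[Remark~6]{YCQ}.

The present paper closes the gap between sufficiency and necessity on cactus graphs. Its contributions are the following.
\begin{enumerate}[1)]
\item We give a recursion on shells that decides robust nonsingularity of a cactus network exactly, provided that the matrix sets at all vertices but one are unitarily invariant (Theorem~\ref{thm:matrix}). It needs no hulls and no phase parameters.
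\item We solve real rational interpolation problems at a frequency in $(0,\infty)$ under asymmetric and frequency-dependent bounds (Theorem~\ref{thm:interp}). For constant bounds of positive phase width, all feasible data can be interpolated if the region contains a nonzero real number. Otherwise the uncertainty set is $\{0\}$.
\item Our main result (Theorem~\ref{thm:main}) characterizes uniform robust stability on every cactus graph. It assumes stable subsystems, regular bounds (Definition~\ref{def:regular}), and at most one known vertex that is not a multiple of the identity. The word ``uniform'' can be dropped for constant symmetric gain-phase bounds and at least three channels (Corollary~\ref{cor:planar}), but not in general.
\item When all known vertices are multiples of the identity, the verdict depends on the number $m$ of channels only through $\min(m,3)$. The three cases $m=1$, $m=2$ and $m\ge3$ are different.
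\end{enumerate}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:ops} derives the sum and product rules. Section~\ref{sec:matrix} treats networks of matrices. Section~\ref{sec:interp} is devoted to interpolation. Section~\ref{sec:main} contains the main theorem, its special cases and examples. Section~\ref{sec:concl} concludes, and the longer proofs are in the Appendix.

Throughout, $(\cdot)^H$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. The set of real rational proper stable $m\times m$ transfer matrices is $\RH^{m\times m}$. The frequency interval $[0,\infty]$ has its usual compact topology. Sums and products of subsets of $\C$ are taken elementwise.

\section{Preliminaries}\label{sec:prelim}

\subsection{SRGs and Shells}

For $C\in\C^{m\times m}$ and $\theta\in\R$, the set $\SRG_\theta(C)$ consists of the points $e^{j\theta}(a\pm jb)$, where $x$ ranges over the unit vectors and
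\[
a=\re(e^{-j\theta}x^HCx),\qquad b=\|e^{-j\theta}Cx-ax\|.
\]
It contains the eigenvalues of $C$. We write $\SRG$ for $\SRG_0$. Since $(a,b)$ is a $1$-Lipschitz function of $Cx$,
\begin{equation}\label{eq:lip}
\operatorname{dist}(z,\SRG_\theta(C))\le\|E\|,\quad z\in\SRG_\theta(C+E).
\end{equation}

The \emph{type} of a nonzero pair $(x,y)\in\C^m\times\C^m$ is $\infty$ if $x=0$. Otherwise it is
\[
p=(z,h),\qquad z=\frac{x^Hy}{\|x\|^2},\qquad h=\frac{\|y-zx\|}{\|x\|}.
\]
The finite types fill $\C\times[0,\infty)$ if $m\ge2$, and $\C\times\{0\}$ if $m=1$. We identify $z$ with $(z,0)$ and put $|p|^2=|z|^2+h^2$. Two pairs have the same type exactly when a nonzero multiple of a unitary matrix maps one to the other. If $(x,y)$ has type $p$, then $(x,\lambda y)$ and $(y,x)$ have types
\[
\lambda p=(\lambda z,|\lambda|h),\qquad p^{-1}=(\bar z,h)/|p|^2 .
\]
Here $0^{-1}=\infty$, $\infty^{-1}=0$, and $\lambda\infty=\infty$ for $\lambda\ne0$.

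The \emph{shell} $\Sh(C)$ is the set of types of the pairs $(x,Cx)$ with $x\ne0$. It is the DW shell in the coordinates of the upper half-space. The shell of a set of matrices is the union of the shells of its members. Define
\[
\pi_\theta(p)=\big\{e^{j\theta}\big(a\pm j\sqrt{|p|^2-a^2}\big)\big\},\quad a=\re(e^{-j\theta}z),
\]
and $\pi_\theta(\infty)=\{\infty\}$. Then $\SRG_\theta(C)=\pi_\theta(\Sh(C))$. For a set $\cR$ that is symmetric about $e^{j\theta}\R$, its \emph{lift} is
\[
\cL_\theta(\cR)=\{p:\pi_\theta(p)\subset\cR\}.
\]
For $m\ge2$ and bounded $\cR$, this is the solid obtained by revolving $\cR$ about its axis.

We call $\Delta=e^{j\theta}(aI+jbJ)$ a \emph{two-point matrix} if $a,b\in\R$ and $J$ is Hermitian and unitary. Such a matrix has $\SRG_\theta(\Delta)=\{e^{j\theta}(a\pm jb)\}$. The last assertion of the next lemma is also found in \cite[Proposition~2]{Symmetry}.

\begin{lemma}\label{lem:two}
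Let $\cR\subset\C$ be symmetric about $e^{j\theta}\R$. If $(x,y)$ has its type in $\cL_\theta(\cR)$, then $\Delta x=y$ for a two-point matrix $\Delta$ with $\SRG_\theta(\Delta)\subset\cR$. Hence the shell of $\{C:\SRG_\theta(C)\subset\cR\}$ is $\cL_\theta(\cR)$.
\end{lemma}

\begin{proof}
Normalize $\|x\|=1$ and write $e^{-j\theta}y=ax+jbv$, where $a=\re(e^{-j\theta}x^Hy)$, $b\ge0$, $\|v\|=1$ and $x^Hv$ is real. Then $Jx=v$ for $J=I$ or for a Householder reflection $J$. Take $\Delta=e^{j\theta}(aI+jbJ)$.
\end{proof}

For $0<\beta-\alpha\le\pi$ and $\gamma>0$, put $\theta=(\alpha+\beta)/2$, $\Gamma=(\beta-\alpha)/2$ and
\begin{equation}\label{eq:crho}
c=\frac{\gamma e^{j\theta}}{1+\sin\Gamma},\qquad \rho=|c|\sin\Gamma .
\end{equation}
The gain-phase region of \cite{YCQ} is
\[
\cR[\alpha,\beta,\gamma]=\bigcup_{0\le t\le1}\{z:|z-tc|\le t\rho\}.
\]
It is the convex hull of the origin and a disc.

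\subsection{Cactus Networks}

Let $A\in\R^{N\times N}$ be the weighted adjacency matrix of a directed graph. For $C=(C_1,\dots,C_N)$, put
\[
\cN(C)=I-(A\otimes I)\operatorname{diag}(C_1,\dots,C_N).
\]
A network of systems $P_i\in\RH^{m\times m}$ is \emph{stable} if $\cN(P)$ has an inverse in $\RH^{Nm\times Nm}$.

The graph is a \emph{cactus} if it is strongly connected and no two simple loops share more than one vertex \cite{Arcak}. Self-loops are allowed. Each edge then lies on exactly one simple loop. Moreover, the bipartite graph joining each loop $q$ to its vertex set $\mathcal V_q$ is a tree. Indeed, a shortest cycle in it would produce a simple loop that shares two vertices with another loop.

Fix a root vertex $r$. The \emph{top} of a loop is its vertex nearest to $r$, and $\mathcal Q_i$ is the set of loops with top $i$. Each vertex other than $r$ is a non-top vertex of exactly one loop. After rescaling the signals, we may assume that the edge of loop $q$ that enters its top has weight $-\tau_q\in\R$, and that all other edges have weight $1$. The negative feedback networks of \cite{YCQ} have $\tau_q=1$.

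\section{Types of Sums and Products}\label{sec:ops}

Let $Z_m$ be the unit circle if $m\le2$, and the closed unit disc if $m\ge3$. For finite types $p_k=(z_k,h_k)$, define
\begin{align*}
p_1\boxplus p_2&=\{(z_1+z_2,h):|h_1-h_2|\le h\le h_1+h_2\},\\
p_1\boxtimes p_2&=\{(z,h):z\in z_1z_2+h_1h_2Z_m,\\
&\hspace{5.3em}|z|^2+h^2=|p_1|^2|p_2|^2\}.
\end{align*}
The expressions $\infty\boxplus\infty$, $0\boxtimes\infty$ and $\infty\boxtimes0$ are called \emph{indeterminate}. Every other sum or product that involves $\infty$ equals $\{\infty\}$. The operations act on sets by taking the union over all pairs of elements.

\begin{lemma}\label{lem:ops}
Let $p_1,p_2$ be finite types and let $x\ne0$.
\begin{enumerate}[(i)]
\item As $(x,y_k)$ ranges over the pairs of type $p_k$ for $k=1,2$, the type of $(x,y_1+y_2)$ ranges over $p_1\boxplus p_2$.
\item Let $(x,y)$ have type $p_1$. Let $(y,v)$ range over the pairs of type $p_2$ if $y\ne0$, and put $v=0$ if $y=0$. Then the type of $(x,v)$ ranges over $p_1\boxtimes p_2$.
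\end{enumerate}
\end{lemma}

\begin{proof}
The case $m=1$ is scalar arithmetic, so let $m\ge2$ and $\|x\|=1$. In (i), $y_k=z_kx+y_k'$, where $y_k'$ is an arbitrary vector of length $h_k$ in $x^\perp$. This space has real dimension at least two, so $\|y_1'+y_2'\|$ takes every value in $[|h_1-h_2|,h_1+h_2]$.

In (ii), we may assume $y\neq0$. Then $v=z_2y+v'$, where $v'$ is an arbitrary vector of length $h_2|p_1|$ in $y^\perp$. The projection $x'$ of $x$ onto $y^\perp$ has length $h_1/|p_1|$. Thus $\|v\|=|p_1||p_2|$ and $x^Hv=z_1z_2+x'^Hv'$. The inner products of two unit vectors in $y^\perp\cong\C^{m-1}$ fill $Z_m$.
\end{proof}

For lifts about the real axis these rules become planar. For sets $\mathcal A,\mathcal B$ that are symmetric about $\R$, define
\begin{align*}
\mathcal A\oplus\mathcal B=\{&a_1+a_2+jb:|b_1-b_2|\le|b|\le b_1+b_2\},\\
\mathcal A\odot\mathcal B=\{&r_1r_2e^{j\phi}:|\phi_1-\phi_2|\le|\phi|\\
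&\quad\le\min(\phi_1+\phi_2,\,2\pi-\phi_1-\phi_2)\}.
\end{align*}
Here $a_k+jb_k=r_ke^{j\phi_k}$, with $b_k\ge0$ and $\phi_k\in[0,\pi]$, ranges over $\mathcal A$ for $k=1$ and over $\mathcal B$ for $k=2$. The conventions for $\infty$ are as before. These are the triangle inequalities behind the chord and arc rules of Ryu, Hannah and Yin \cite{Ryu}.

\begin{lemma}\label{lem:planar}
If $m\ge2$ and no indeterminate form occurs, then
\begin{align*}
\cL_0(\mathcal A)\boxplus\cL_0(\mathcal B)&=\cL_0(\mathcal A\oplus\mathcal B),\\
\cL_0(\mathcal A)\boxtimes\cL_0(\mathcal B)&=\cL_0(\mathcal A\odot\mathcal B).
\end{align*}
For any $m\ge1$, if $\cR_i=\cR[\alpha_i,\beta_i,\gamma_i]$ has axis $\theta_i$, then
\begin{equation}\label{eq:arc}
\cL_{\theta_1}(\cR_1)\boxtimes\dots\boxtimes\cL_{\theta_n}(\cR_n)=\cL_{\sum\theta_i}\Big(\prod\cR_i\Big).
\end{equation}
\end{lemma}

\begin{proof}
Whether a pair has its type in $\cL_0(\mathcal A)$ depends only on real inner products in $\C^m\cong\R^{2m}$. Fix the pair $(x,y_1+y_2)$ or $(x,v)$ of Lemma~\ref{lem:ops}. Since $2m\ge3$, a vector $y_1$ or $y$ with prescribed projections $\pi_0$ of $p_1$ and $p_2$ exists exactly when the Euclidean or spherical triangle inequalities hold. This gives the first two identities.

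For $m=1$, \eqref{eq:arc} is trivial. For $m\ge2$, the product rule commutes with multiplication by $e^{j\theta_i}$, so we may take all $\theta_i=0$. Always $\mathcal A\cR_i\subset\mathcal A\odot\cR_i$. Conversely, if $r_2e^{j\phi_2}\in\cR_i$, then $r_2e^{j\psi}\in\cR_i$ for all $|\psi|\le\phi_2$. The choice $\psi=|\phi|-\phi_1$ gives the reverse inclusion. Now \eqref{eq:arc} follows by induction.
\end{proof}

\section{Robust Nonsingularity of Cactus Networks}\label{sec:matrix}

\begin{definition}[Shell test]\label{def:test}
Let a nonempty set $X_i$ of finite types be given at each vertex of a rooted cactus. Working from the leaves to the root, compute
\begin{align}
W_i&=\mathop{\boxplus}_{q\in\mathcal Q_i}\big(Y_{k_1}\boxtimes\dots\boxtimes Y_{k_n}\boxtimes\{\tau_q\}\big),\label{eq:W}\\
Y_i&=(X_i^{-1}\boxplus W_i)^{-1},\qquad i\ne r.\label{eq:Y}
\end{align}
Here loop $q$ is $i\to k_1\to\dots\to k_n\to i$. Operations are performed from left to right, and $W_i=\{0\}$ if $\mathcal Q_i$ is empty. The family $(X_i)$ \emph{passes the shell test} if no indeterminate form occurs and
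\begin{equation}\label{eq:root}
X_r^{-1}\cap(-W_r)=\emptyset .
\end{equation}
\end{definition}

Each $X_i$ enters only once. The sets $Y_i$ may contain $\infty$, so a subnetwork is not required to be nonsingular on its own. A set of matrices is \emph{unitarily invariant} if it is closed under unitary similarity.

\begin{theorem}\label{thm:matrix}
Consider a cactus graph with root $r$. Let $\cC_i\subset\C^{m\times m}$ be nonempty sets, unitarily invariant for $i\ne r$. Then $\cN(C)$ is nonsingular for all $C_i\in\cC_i$ if and only if the sets $X_i=\Sh(\cC_i)$ pass the shell test.
\end{theorem}

\begin{proof}
\emph{Step 1: diagrams.} A \emph{diagram} $E$ is built from blocks by inversion, sum and cascade. Each block takes its value in a unitarily invariant set, independently of the other blocks. For each choice of values, $E$ has a linear space $S(E)$ of signals and a linear \emph{port map} from $S(E)$ to pairs $(x,y)$. These are defined as follows.
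\begin{itemize}
\item For a block $C$, the signals and the port pairs are $(x,Cx)$.
\item Inversion swaps the two entries of the port pair.
\item The sum of $E_1$ and $E_2$ imposes $x_1=x_2$ and has port pair $(x_1,y_1+y_2)$.
\item The cascade imposes $y_1=x_2$ and has port pair $(x_1,y_2)$.
\end{itemize}
A sum or cascade imposes $m$ equations, so $\dim S(E)\ge m$ always. Call $E$ \emph{well posed} if, for every choice, $\dim S(E)=m$ and the port map is injective. Let $T(E)$ be the set of types of all nonzero port pairs, over all choices. By linearity and unitary invariance,
\begin{equation}\label{eq:star}
\parbox{0.8\linewidth}{every pair whose type lies in $T(E)$ is a port pair for some choice.}
\end{equation}

Evaluate $E$ by replacing each block with the shell of its set, and the three operations with $(\cdot)^{-1}$, $\boxplus$ and $\boxtimes$. We claim that $E$ is well posed if and only if no indeterminate form occurs, and that the value is then $T(E)$.

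We argue by induction. Blocks and inversions are immediate. Let $E$ be the sum or cascade of $E_1$ and $E_2$. If one of them is not well posed, then neither is $E$: a nonzero signal with zero port pair extends by zero, and $\dim S(E)\ge\dim S(E_1)+\dim S(E_2)-m$. So let both be well posed, and put $T_k=T(E_k)$. For each choice, $S(E_k)$ is identified with an $m$-dimensional space $L_k$ of pairs. This space is the graph of a matrix if $\infty\notin T_k$, and an inverse graph if $0\notin T_k$.

\emph{Step 2: sums.} Suppose that $\infty\in T_1\cap T_2$. By \eqref{eq:star}, we can arrange $(0,y)\in L_1$ and $(0,-y)\in L_2$ with $y\ne0$. The port map of $E$ is then not injective. Otherwise one $L_k$ is always a graph, and $E$ is well posed. By Lemma~\ref{lem:ops}(i) and \eqref{eq:star}, the port pairs with $x\ne0$ give exactly the finite part of $T_1\boxplus T_2$. A nonzero port pair with $x=0$ exists exactly when $\infty\in T_1\cup T_2$. Hence $T(E)=T_1\boxplus T_2$.

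\emph{Step 3: cascades.} Suppose that $\infty\in T_1$ and $0\in T_2$. We can arrange $(0,y)\in L_1$ and $(y,0)\in L_2$ with $y\ne0$, and the port map is not injective.

Suppose that $0\in T_1$ and $\infty\in T_2$. For suitable choices, the outputs of $L_1$ and the inputs of $L_2$ lie in hyperplanes of $\C^m$. A unitary similarity applied to all blocks of $E_2$ makes the hyperplanes coincide. The constraint $y_1=x_2$ then has rank less than $m$, so $\dim S(E)>m$.

If neither case occurs, then $T_1\cup T_2$ omits $\infty$, or it omits $0$, or one $T_k$ omits both. Accordingly, both $L_k$ are graphs, or both are inverse graphs, or one is the graph of an invertible matrix. In each case $E$ is well posed.

To find $T(E)$, write the signals as $(x,y)\in L_1$ and $(y,v)\in L_2$. If $x\ne0$ and $y=0$, then $0\in T_1$, so $\infty\notin T_2$ and $v=0$. Therefore Lemma~\ref{lem:ops}(ii) and \eqref{eq:star} show that the port pairs with $x\ne0$ give exactly the finite part of $T_1\boxtimes T_2$. A port pair with $x=0$ and $v\ne0$ requires $\infty\in T_1\cup T_2$. Conversely, if $\infty\in T_2$, such a pair exists with $y=0$. If $\infty\in T_1\setminus T_2$, it exists with $y\ne0$, because $0\notin T_2$. Hence $T(E)=T_1\boxtimes T_2$, and the claim is proved.

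\emph{Step 4: the network.} Define the diagrams
\[
F_i=\sum_{q\in\mathcal Q_i}\tau_qE_{k_n}\cdots E_{k_1},\qquad E_i=(C_i^{-1}+F_i)^{-1},
\]
in which each $\tau_qI$ is a block, and an empty sum is the zero block. Write $u_i$ and $y_i=C_iu_i$ for the input and output of vertex $i$. The port pair of $F_i$ is $(y_i,w_i)$, where $-w_i$ is the signal fed back by the loops in $\mathcal Q_i$. The port pair of $E_i$ is $(u_i+w_i,y_i)$. Thus the null vectors of $\cN(C)$ correspond bijectively to the signals of $F_r$ whose port pair $(y,w)$ satisfies $y=-C_rw$. The evaluation of $F_r$ is \eqref{eq:W}--\eqref{eq:Y}.

If $F_r$ is not well posed, such a nonzero signal exists for some choice. Indeed, either a nonzero signal has zero port pair, or $m$ equations are imposed on a space of dimension greater than $m$. If $F_r$ is well posed, then $T(F_r)=W_r$. By \eqref{eq:star}, a nonzero null vector then exists for some choice exactly when a pair $(C_ru,-u)$, with $u\ne0$ and $C_r\in\cC_r$, has its type in $W_r$. The types of these pairs form the set $-X_r^{-1}$. This is the negation of \eqref{eq:root}.
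\end{proof}

\section{Interpolation under Asymmetric Bounds}\label{sec:interp}

Put $w(\omega)=\omega/(1+\omega^2)$.

\begin{definition}\label{def:regular}
A \emph{bound} $(\theta,\cR)$ consists of a continuous function $\theta:[0,\infty]\to\R$ and nonempty compact sets $\cR(\omega)\subset\C$ that are continuous on $[0,\infty]$ in the Hausdorff metric. It is \emph{regular} if the following conditions hold.
\begin{enumerate}[(R1)]
\item $\cR(\omega)$ is symmetric about $e^{j\theta(\omega)}\R$, and $t\cR(\omega)\subset\cR(\omega)$ for $t\in[0,1]$.
\item For $0<\omega<\infty$, the interior of $\cR(\omega)$ is connected and dense in $\cR(\omega)$. The set $\{(\omega,z):z\in\operatorname{int}\cR(\omega)\}$ is open in $(0,\infty)\times\C$.
\item There are a scalar $g\in\RH$, a number $\varepsilon>0$ and an integer $\nu\ge1$ such that, for $0<\omega<\infty$, the disc with centre $g(j\omega)$ and radius $\varepsilon w(\omega)^\nu$ lies in $\cR(\omega)$.
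\end{enumerate}
The uncertainty set of a bound is
\begin{multline*}
\mathfrak P(\theta,\cR)=\{P\in\RH^{m\times m}:\\
\SRG_{\theta(\omega)}(P(j\omega))\subset\cR(\omega),\ \omega\in[0,\infty]\}.
\end{multline*}
\end{definition}

A \emph{gain-phase bound} has $\cR(\omega)=\cR[\alpha(\omega),\beta(\omega),\gamma(\omega)]$ and $\theta=(\alpha+\beta)/2$, where $\alpha,\beta,\gamma$ are continuous on $[0,\infty]$. It is \emph{smooth} if they are of class $C^2$ on $(0,\infty)$. The regions are convex, have nonempty interior and vary continuously, so (R1) and (R2) hold. The sets in \cite[Theorem~7]{YCQ} come from constant bounds with $\alpha=-\beta$.

Condition (R3) asks for one strictly feasible scalar system. The next result shows that it is satisfied under a condition at the two ends of the frequency axis.

\begin{proposition}\label{prop:regular}
A gain-phase bound is regular in either of the following cases.
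\begin{enumerate}[(i)]
\item There are integers $k_0,k_\infty$ with $k_\infty\le2\lfloor k_0/2\rfloor$ such that
\[
\alpha(0)<\tfrac{k_0\pi}{2}<\beta(0),\qquad\alpha(\infty)<\tfrac{k_\infty\pi}{2}<\beta(\infty).
\]
\item The bound is constant, and $\cR$ contains a nonzero real number.
\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:interp}
Let $0<\omega_0<\infty$, and consider the problem of finding $P\in\mathfrak P(\theta,\cR)$ with $P(j\omega_0)=\Delta$. Put $\theta_0=\theta(\omega_0)$.
\begin{enumerate}[(i)]
\item For a regular bound, the problem is solvable for every two-point matrix $\Delta=e^{j\theta_0}(aI+jbJ)$ with $\SRG_{\theta_0}(\Delta)\subset\operatorname{int}\cR(\omega_0)$.
\item For a regular smooth gain-phase bound, it is solvable for every $\Delta\in\C^{m\times m}$ with $\SRG_{\theta_0}(\Delta)\subset\cR(\omega_0)$.
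\item For a constant gain-phase bound, the conclusion of (ii) holds if $\cR$ contains a nonzero real number. Otherwise $\mathfrak P(\theta,\cR)=\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Part (iii) answers the question in \cite[Remark~6]{YCQ} for $\alpha<\beta$ and $0<\omega_0<\infty$, including data on the boundary of the region. At $\omega_0\in\{0,\infty\}$, a real rational system takes only real values, so general complex data cannot be interpolated there.

\section{Robust Stability of Cactus Networks}\label{sec:main}

\subsection{The Main Theorem}

Each vertex is now either \emph{fixed}, with a known $P_i\in\RH^{m\times m}$, or \emph{uncertain}, with $P_i$ ranging over $\mathfrak P(\theta_i,\cR_i)$. The network is \emph{robustly stable} if it is stable for every choice. It is \emph{uniformly robustly stable} if, in addition, $\|\cN(P)^{-1}\|_\infty$ is bounded over all choices.

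The \emph{base network} is obtained by setting every uncertain $P_i$ to zero. It is automatically stable if every loop contains an uncertain vertex. Put $\cC_i(\omega)=\{P_i(j\omega)\}$ at a fixed vertex, and
\[
\cC_i(\omega)=\{C:\SRG_{\theta_i(\omega)}(C)\subset\cR_i(\omega)\}
\]
at an uncertain one. The following reduction holds on any graph.

\begin{proposition}\label{prop:reduce}
Let all bounds be regular. The network is uniformly robustly stable if and only if the base network is stable and $\cN(C)$ is nonsingular for all $\omega\in[0,\infty]$ and all $C_i\in\cC_i(\omega)$.
\end{proposition}

\begin{proof}
For sufficiency, note that the admissible tuples $(\omega,C)$ form a compact set. Hence $\|\cN(C)^{-1}\|\le M$ on it for some $M$. Fix a choice of systems, and multiply the uncertain ones by $t\in[0,1]$. By (R1) they remain admissible, so $\det\cN$ has no zero on the extended imaginary axis for any $t$. By the argument principle, its number of right half-plane zeros is independent of $t$. This number is zero at $t=0$. Thus the network is stable, and $\|\cN(P)^{-1}\|_\infty\le M$.

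For necessity, the base network is one of the admissible choices. Suppose that $\cN(C)u=0$ with $u\ne0$ and $C_i\in\cC_i(\omega_0)$. By Lemma~\ref{lem:two}, each uncertain $C_i$ can be replaced by a two-point matrix $\Delta_i\in\cC_i(\omega_0)$ with $\Delta_iu_i=C_iu_i$. Take $\omega_n\to\omega_0$ in $(0,\infty)$. By continuity of the bounds and (R2), there are two-point matrices $\Delta_{i,n}\to\Delta_i$ with $\SRG_{\theta_i(\omega_n)}(\Delta_{i,n})\subset\operatorname{int}\cR_i(\omega_n)$. Theorem~\ref{thm:interp}(i) gives admissible systems with these values at $j\omega_n$. For them, $\cN(P(j\omega_n))u\to0$, so no uniform bound exists.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a cactus network with root $r$. Suppose that every uncertain vertex has a regular bound, and that every fixed vertex other than $r$ is a scalar system times the identity. Put
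\[
X_i(\omega)=\begin{cases}\cL_{\theta_i(\omega)}(\cR_i(\omega)),&i\text{ uncertain},\\ \Sh(P_i(j\omega)),&i\text{ fixed}.\end{cases}
\]
\begin{enumerate}[(i)]
\item The network is uniformly robustly stable if and only if the base network is stable and $(X_i(\omega))$ passes the shell test for every $\omega\in[0,\infty]$.
\item If all bounds are smooth gain-phase bounds and the test fails at some $\omega_0\in(0,\infty)$, then the network is not robustly stable.
\item If every fixed vertex is a scalar system times the identity, then uniform robust stability for $m=3$ is equivalent to uniform robust stability for any $m\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $\cC_i(\omega)$ with $i\ne r$ are unitarily invariant, and $\Sh(\cC_i(\omega))=X_i(\omega)$ by Lemma~\ref{lem:two}. So (i) follows from Proposition~\ref{prop:reduce} and Theorem~\ref{thm:matrix}. In (ii), Theorem~\ref{thm:matrix} gives $C_i\in\cC_i(\omega_0)$ with $\cN(C)$ singular. Theorem~\ref{thm:interp}(ii) then gives admissible systems with $P_i(j\omega_0)=C_i$. In (iii), the stability of the base network, the sets $X_i(\omega)$ and the operations $\boxplus,\boxtimes$ are the same for all $m\ge3$.
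\end{proof}

\begin{remark}
Uniformity cannot simply be removed from (i). Take $m=1$ and a negative feedback loop formed by the gain $8$ and three uncertain systems with $\beta_i=-\alpha_i=\pi/2$. Let $\gamma_1(\omega)=(2+\omega^2)/(2+2\omega^2)$ and $\gamma_2=\gamma_3=1$. The product of the three regions meets the nonpositive real axis in $[-\gamma_1(\omega)/8,0]$. Thus the test fails only at $\omega=0$, where every admissible system is real and nonnegative. The homotopy in Proposition~\ref{prop:reduce} shows that the loop is robustly stable, although not uniformly so.
\end{remark}

With several known non-scalar vertices, we do not claim that the test is necessary for stability. It remains sufficient, and it is optimal in the sense of part (ii) below.

\begin{corollary}\label{cor:fixed}
Let arbitrary $P_i\in\RH^{m\times m}$ be placed on a cactus graph, and put $X_i(\omega)=\Sh(P_i(j\omega))$.
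\begin{enumerate}[(i)]
\item The network is stable if the test is passed for all $\omega\in[0,\infty]$ and all loop gains on some continuous path from $0$ to $(\tau_q)$.
\item If the test fails at $\omega$ for given loop gains, then $\cN(C)$ is singular for some matrices that satisfy $\SRG_\theta(C_i)=\SRG_\theta(P_i(j\omega))$ for all $i$ and all $\theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:matrix} to the unitary orbits of the matrices $P_i(j\omega)$. For (i), use the argument principle along the path, at whose start $\det\cN=1$.
\end{proof}

Thus every nonsingularity certificate that uses the matrices only through their $\theta$-symmetric SRGs implies the shell test, however its phase parameters are chosen. The proof of \cite[Theorem~8]{YCQ} is such a certificate, along the path that raises the petal gains first and the central gain afterwards.

\subsection{Planar and Scalar Forms}

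\begin{corollary}\label{cor:planar}
Consider a cactus network with $m\ge2$ and a fixed root. Let all other vertices be uncertain, with regular bounds and $\theta_i\equiv0$. Run \eqref{eq:W}--\eqref{eq:Y} in the plane, with $\cR_i(\omega),\oplus,\odot$ in place of $X_i,\boxplus,\boxtimes$, and let $\mathcal W(\omega)$ be the set obtained at the root. The network is uniformly robustly stable if and only if the base network is stable and, for all $\omega\in[0,\infty]$, no indeterminate form occurs and
\[
\SRG(P_r(j\omega))^{-1}\cap(-\mathcal W(\omega))=\emptyset .
\]
If $m\ge3$ and all regions are constant and of the form $\cR[-\beta_i,\beta_i,\gamma_i]$ with $0<\beta_i\le\pi/2$, then the same condition characterizes robust stability.
\end{corollary}

\begin{proof}
See the Appendix.
\end{proof}

The last statement extends \cite[Theorem~7]{YCQ}, for $m\ge3$ and $\beta_i>0$, from one loop to all cactus graphs. In that case $\mathcal W$ is a single planar region, computed once for all frequencies. For one loop, asymmetric bounds also lead to a planar condition, whose matrix version is \cite[Theorem~5]{YCQ}.

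\begin{corollary}\label{cor:cyclic}
Consider a single negative feedback loop formed by a fixed $P_r$ and uncertain systems with regular gain-phase bounds. Put $\theta(\omega)=-\sum_{i\ne r}\theta_i(\omega)$. The loop is uniformly robustly stable if and only if
\[
-1\notin\SRG_{\theta(\omega)}(P_r(j\omega))\prod_{i\ne r}\cR_i(\omega),\qquad\omega\in[0,\infty].
\]
\end{corollary}

\begin{proof}
By \eqref{eq:arc}, $W_r=\cL_{-\theta}(\prod\cR_i)$. Hence $-W_r^{-1}=\cL_\theta(-(\prod\cR_i)^{-1})$. Apply $\pi_\theta$ to the inverse of \eqref{eq:root}.
\end{proof}

Call a vertex a \emph{hub} if it lies on at least two loops. When the hubs have phase width $\pi$, the sets in the recursion can be replaced by numbers.

\begin{corollary}\label{cor:scalar}
Consider a cactus network without self-loops whose root is a hub. Let every vertex be uncertain with a regular gain-phase bound, and let $\beta_i-\alpha_i\equiv\pi$ at every hub. At each frequency define, from the leaves to the root,
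\begin{align*}
\kappa_q&=\max\Big\{t\ge0:-t\in\tau_q\prod\nolimits_{k\in\mathcal V_q}\cR_k\Big\},\\
d_i&=1-\sum\nolimits_{q\in\mathcal Q_i}\kappa_q\prod\nolimits_{k\in\mathcal V_q\setminus\{i\}}d_k^{-1}.
\end{align*}
The network is uniformly robustly stable if and only if every $d_i$ is positive at every $\omega\in[0,\infty]$.
\end{corollary}

\begin{proof}
See the Appendix.
\end{proof}

Suppose that all $n_q$ vertices of loop $q$ have phase width $\pi$. Concavity of $\log\cos$ then gives
\[
\kappa_q=|\tau_q|\cos^{n_q}(\psi_q/n_q)\prod\nolimits_{k\in\mathcal V_q}\gamma_k,
\]
where $\psi_q$ is the distance from $\angle\tau_q+\sum_{k\in\mathcal V_q}\theta_k$ to $\pi+2\pi\mathbb Z$. For $\theta_k=0$, these are the secant factors of Arcak's diagonal stability criterion \cite{Arcak}.

\subsection{Examples}

The first example shows that the sufficient condition of \cite{YCQ} can be arbitrarily conservative.

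\begin{example}
Take the loops $1\to2\to1$ and $2\to3\to2$ with $\tau_q=1$. Bound every vertex by $\cR[-\pi/2,\pi/2,\gamma]$. Both $\kappa_q$ vanish, so the network is uniformly robustly stable for every $\gamma$.

For $\gamma\ge2$ and $m=2$, the rotation by $\pi/3$ is admissible at each vertex. Its $\theta$-symmetric SRG contains $e^{\pm j\pi/3}$ for every $\theta$. Hence the set in the central-loop condition of \cite[Theorem~8]{YCQ} contains
\[
\frac{e^{j\pi/3}e^{j\pi/3}}{1+e^{-j\pi/3}e^{-j\pi/3}}=-1,
\]
for every choice of the phase parameters.
\end{example}

It is known from structured singular value theory that enlarging the blocks can change the outcome of a robustness test \cite{BFKT}. The remaining examples show that, on cactus graphs, the threshold in Theorem~\ref{thm:main}(iii) is sharp.

\begin{example}[One channel versus two]
Let the root be $\frac83I$, and attach three loops with $\tau_q=1$. Each loop contains two uncertain vertices bounded by $\cR[-\pi/2,\pi/2,1]$. The product of two such regions is the cardioid $\{re^{j\phi}:r\le\cos^2(\phi/2)\}$. Its leftmost points are $(-1\pm j\sqrt3)/8$. A sum of three points of the cardioid has real part $-3/8$ only if all three are leftmost points, and the sum is then not real. So the network is uniformly robustly stable for $m=1$.

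For $m\ge2$, the $\oplus$-sum contains $-3/8$, since three equal lengths form a triangle. By Theorem~\ref{thm:main}(ii), the network is not robustly stable.
\end{example}

\begin{example}[Two channels versus three]\label{ex:three}
Let $\mathcal E=\{a+jb:a^2+4b^2\le1\}$. The bounds $(\pi/2,\mathcal E)$ and $(0,j\mathcal E)$ are regular, with $g=0$. Matrices $G$ and $H$ that satisfy these bounds, respectively, are contractions. Moreover, $\|Gx\|=\|x\|$ forces $\im x^HGx=0$, and $\|Hx\|=\|x\|$ forces $\re x^HHx=0$.

Form a loop of three hubs $P_i=I$, with edge weights $2$. At each hub attach a self-loop of weight $1$ and two negative feedback loops, through uncertain vertices $G_i$ and $H_i$. This graph is a cactus. The hub outputs satisfy $y_i=2y_{i-1}+y_i-(G_i+H_i)y_i$, that is,
\[
(G_i+H_i)y_i=2y_{i-1},\qquad i\in\mathbb Z/3\mathbb Z .
\]
The base network is static and nonsingular, hence stable. In a nonzero solution, $\|y_{i-1}\|\le\|y_i\|$ for all $i$, so the norms are equal. It follows that $G_iy_i=H_iy_i=y_{i-1}$, and therefore $y_i\perp y_{i-1}$. Three nonzero orthogonal vectors require $m\ge3$. Conversely, the type $(0,1)$ lies in both lifts, so by Lemma~\ref{lem:two} every orthonormal triple is a solution for some admissible matrices. By Proposition~\ref{prop:reduce}, the network is uniformly robustly stable exactly when $m\le2$.
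\end{example}

\begin{example}[General graphs]
With the bounds of Example~\ref{ex:three}, consider the network
\[
y_i=\frac1{2n}\sum_{k\ne i}(G_{ik}+H_{ik})y_k,\qquad i=0,\dots,n .
\]
Its base network is stable. Considering a $y_i$ of largest norm shows that all norms are equal in any solution. Hence $G_{ik}y_k=H_{ik}y_k=y_i$, and the $y_i$ are pairwise orthogonal. As before, every orthonormal family is a solution for some admissible matrices. The network is therefore uniformly robustly stable exactly when $m\le n$. So no fixed number of channels is decisive for all graphs.
\end{example}

\section{Conclusions}\label{sec:concl}

For regular $\theta$-symmetric SRG bounds and at most one known non-scalar vertex, uniform robust stability of a cactus network of stable systems is decided exactly by stability of the base network and one recursion on shells. For $m\ge2$, the recursion becomes planar when all non-root vertices are uncertain with bounds symmetric about the real axis. It becomes scalar when all vertices have gain-phase bounds and the hubs have phase width $\pi$.

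Three questions are not settled here. These are the treatment of unstable subsystems, the characterization of non-uniform robust stability when the test fails only at $\omega\in\{0,\infty\}$ (beyond Corollary~\ref{cor:planar}), and the cost of evaluating the recursion to a given accuracy.

\appendix[Proofs of the Technical Results]

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Only (R3) needs proof. In case (i), put $\ell=\lfloor k_0/2\rfloor$, $a=k_0-2\ell$, $d=2\ell-k_\infty$ and
\[
g_0(s)=(-1)^\ell s^a/(s+1)^{a+d}.
\]
On $(0,\infty)$, this function has a continuous phase $\phi_0$ with limits $k_0\pi/2$ and $k_\infty\pi/2$. Choose a continuous $\phi$ with the same end values and with $\alpha<\phi<\beta$ on $[0,\infty]$.

As a function of $2\arctan\omega\in[0,\pi]$, the difference $\phi-\phi_0$ vanishes at both ends. By Fej\'er's theorem it is uniformly approximated by sine polynomials. These have the form $\im Q(\frac{1-j\omega}{1+j\omega})$ with $Q$ a real polynomial. Take a close approximation, let $V$ be a sufficiently long Taylor polynomial of $e^Q$, and put
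\[
g(s)=\varepsilon_0\,g_0(s)\,V\big(\tfrac{1-s}{1+s}\big).
\]
The phase of $g$ lies between $\alpha$ and $\beta$, at a positive distance from both. Also $|g(j\omega)|$ is bounded below by a positive multiple of $w(\omega)^{a+d+1}$. For small $\varepsilon_0>0$, compactness and (R1) give a constant $\varepsilon_1>0$ such that the disc with centre $g(j\omega)$ and radius $\varepsilon_1|g(j\omega)|$ lies in $\cR(\omega)$. This is (R3).

In case (ii), if $(\alpha,\beta)$ contains a multiple of $\pi$, then (i) applies. Otherwise $\beta-\alpha<\pi$, and $\alpha$ or $\beta$ equals $\ell\pi$ for an integer $\ell$. Near the origin, $\cR$ then coincides with the cone of phases $[\alpha,\beta]$. If $\alpha=\ell\pi$, take
\[
g(s)=(-1)^\ell\varepsilon_0\,\frac{s+1}{s+1+\varepsilon_0}
\]
with $\varepsilon_0>0$ small. Its modulus lies in $[\varepsilon_0/(1+\varepsilon_0),\varepsilon_0]$. Its phase exceeds $\alpha$ by $\arctan\frac{\varepsilon_0\omega}{1+\varepsilon_0+\omega^2}$. So (R3) holds with $\nu=1$. If $\beta=\ell\pi$, invert the fraction.
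\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Let $g$ and $\nu$ be as in (R3), and put
\[
\mu(\omega,C)=\operatorname{dist}\big(\SRG_{\theta(\omega)}(C),\ \C\setminus\cR(\omega)\big).
\]
By \eqref{eq:lip}, $\mu(\omega,C+E)\ge\mu(\omega,C)-\|E\|$. By (R2), the set $\{\mu>0\}$ is open in $(0,\infty)\times\C^{m\times m}$, and $\mu$ is bounded away from zero on its compact subsets.

We say that $P$ \emph{has a margin} if $\mu(\omega,P(j\omega))/w(\omega)^\nu$ is bounded away from zero on $(0,\infty)$. The system $gI$ has a margin. It suffices to verify the constraints defining $\mathfrak P(\theta,\cR)$ on $(0,\infty)$, since the end points follow by continuity.

\emph{Step 1: localized perturbations.} Write $\xi=\omega-\omega_0$. For $\eta>0$, put
\[
b_\eta(s)=\frac{\eta}{s-j\omega_0+\eta},\quad
f(s)=\frac{(\lambda_0+\lambda_1s)s^\nu(s+j\omega_0)^2}{(s+1)^{2\nu+3}} .
\]
We can choose $\lambda_0,\lambda_1\in\C$ so that $f(j\omega_0)=1$ and $f'(j\omega_0)$ has any prescribed value. The function $f$ has a zero of order at least two at $-j\omega_0$, and $|f(\pm j\omega)|/w(\omega)^\nu$ is bounded. The function $b_\eta$ maps the imaginary axis into the disc $\mathbb D=\{|z-\frac12|\le\frac12\}$. As $\eta\to0$, it tends to zero uniformly on the part of the axis outside any neighbourhood of $j\omega_0$.

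For a complex rational matrix $F$, let $F^\sharp(s)=\overline{F(\bar s)}$, so that $F+F^\sharp$ is real rational. For a matrix polynomial $\Phi$ with $\Phi(0)=0$, put
\[
B_\eta=f\Phi(b_\eta)+\big(f\Phi(b_\eta)\big)^\sharp\in\RH^{m\times m}.
\]
Then $B_\eta(j\omega_0)=\Phi(1)$. For every $\delta>0$, as $\eta\to0$,
\begin{gather}
\sup_{\omega>0,\ |\xi|\ge\delta}\|B_\eta(j\omega)\|/w(\omega)^\nu\to0,\label{eq:far}\\
\sup_{\omega>0}\|B_\eta(j\omega)-\Phi(b_\eta(j\omega))\|\to0.\label{eq:near}
\end{gather}
The second limit holds because $f-1$ vanishes at $j\omega_0$, while $\Phi(b_\eta)$ is bounded on the axis and tends to zero away from that point.

\emph{Step 2: proof of (i).} Let $\mathcal O=\{C:\mu(\omega_0,C)>0\}$. The interior of $\cR(\omega_0)$ is connected and symmetric, so it contains a point $z_0$ of its axis. Join $g(j\omega_0)I$ to $z_0I$ in $\mathcal O$ through scalar matrices. Then join $z_0I$ to $\Delta$ in $\mathcal O$ through two-point matrices with the same $J$. By the Weierstrass theorem, there is a matrix polynomial $\Psi$ with $\Psi(0)=g(j\omega_0)I$, $\Psi(1)=\Delta$ and $\Psi([0,1])\subset\mathcal O$. It maps a complex neighbourhood $\mathcal U$ of $[0,1]$ into $\mathcal O$.

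For $0<\sigma<1$, the function $z^\sigma/(z^\sigma+(1-z)^\sigma)$ is continuous on $\mathbb D$, is analytic inside, and fixes $0$ and $1$. Its image is a lens that shrinks to $[0,1]$ as $\sigma\to0$. Choose $\sigma$ so that the lens lies in $\mathcal U$. Uniform polynomial approximation on $\mathbb D$, followed by an affine correction, gives a polynomial $\chi$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi(\mathbb D)\subset\mathcal U$.

Take $\Phi=\Psi\circ\chi-\Psi(0)$ and $P=gI+B_\eta$. Then $P(j\omega_0)=\Delta$. For some $\delta>0$, the quantity $\mu(\omega,g(j\omega)I+\Phi(z))$ is bounded away from zero for $|\xi|\le\delta$ and $z\in\mathbb D$. Use \eqref{eq:near} for $|\xi|\le\delta$ and \eqref{eq:far} for $|\xi|\ge\delta$. They show that $P$ has a margin when $\eta$ is small. This proves (i).

\emph{Step 3: an enclosing disc.} For (ii), let $c(\omega)$ and $\rho(\omega)$ be given by \eqref{eq:crho}, and write $c_0,\rho_0$ for their values at $\omega_0$. We first show that
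\begin{equation}\label{eq:ball}
\|\Delta-tc_0I\|\le t\rho_0\quad\text{for some }t\in[0,1].
\end{equation}
This is a variant of \cite[Proposition~1]{YCQ} that retains the gain bound. By the Toeplitz--Hausdorff theorem, the pairs $(u,v)=(\re(\bar c_0x^H\Delta x),\|\Delta x\|^2)$ with $\|x\|=1$ form a compact convex set. The function
\[
v-2tu+t^2(|c_0|^2-\rho_0^2)=\|\Delta x-tc_0x\|^2-t^2\rho_0^2
\]
is affine in $(u,v)$ and convex in $t$. By hypothesis, for each $(u,v)$ it is nonpositive for some $t\in[0,1]$. The minimax theorem gives one $t$ that works for all $(u,v)$, which is \eqref{eq:ball}. If $t=0$, take $P=0$. From now on $t>0$.

\emph{Step 4: proof of (ii).} Step~2 gives a system $P_1$ with a margin and $P_1(j\omega_0)=tc_0I$. For a constant matrix $D$, put
\[
F(s)=f(s)(s-j\omega_0)b_\eta(s)D .
\]
On the imaginary axis, $|(s-j\omega_0)b_\eta(s)|\le\eta$. Hence $P_2=P_1+F+F^\sharp$ has a margin for small $\eta$. It has the same value as $P_1$ at $j\omega_0$, and $P_2'(j\omega_0)=P_1'(j\omega_0)+D$. We may therefore fix $D$ and $\eta$ so that
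\[
P_2(j\omega)=tc(\omega)I+O(\xi^2).
\]

Now apply Step~1 again, with a new $\eta$, with $\Phi(z)=z(\Delta-tc_0I)$, and with $f$ chosen so that $f(j\omega)=\rho(\omega)/\rho_0+O(\xi^2)$. The system $P=P_2+B_\eta$ satisfies $P(j\omega_0)=\Delta$. Use \eqref{eq:ball}, the bound $|b_\eta|\le1$ and the double zero of $f$ at $-j\omega_0$. They give constants $L$ and $\delta_0$, independent of $\eta$, such that
\[
\|P(j\omega)-tc(\omega)I\|\le t\rho(\omega)|b_\eta(j\omega)|+L\xi^2,\quad|\xi|\le\delta_0 .
\]
Choose $\delta\le\delta_0$ so that $t\rho(\omega)\ge4L\delta^2$ for $|\xi|\le\delta$. For $\eta\le\delta$ and $|\xi|\le\delta$,
\[
1-|b_\eta(j\omega)|\ge\frac{1-|b_\eta(j\omega)|^2}{2}=\frac{\xi^2}{2(\eta^2+\xi^2)}\ge\frac{\xi^2}{4\delta^2}.
\]
Hence $\|P(j\omega)-tc(\omega)I\|\le t\rho(\omega)$ for $|\xi|\le\delta$. By \eqref{eq:lip}, the SRG constraint holds at these frequencies. For $|\xi|\ge\delta$ it holds when $\eta$ is small, by \eqref{eq:far} and the margin of $P_2$. This proves (ii).

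\emph{Step 5: proof of (iii).} The first assertion follows from (ii) and Proposition~\ref{prop:regular}. Suppose that $\cR\cap\R=\{0\}$. Then $\cR$ lies in the closed upper half-plane or in the closed lower half-plane. Let $P\in\mathfrak P(\theta,\cR)$ and $\varphi=\operatorname{tr}P/m$. The eigenvalues of $P(j\omega)$ lie in the convex set $\cR$, so $\varphi(j\omega)\in\cR$. In particular, $\varphi(0)=\varphi(\infty)=0$. Cauchy's theorem, applied to $\varphi(s)/s$, gives
\[
\int_0^\infty\frac{\im\varphi(j\omega)}{\omega}\,d\omega=0 .
\]
The integrand does not change sign, so it vanishes. Thus $\varphi(j\omega)\in\cR\cap\R=\{0\}$.

Finally, $\cR$ lies in the disc with diameter $[0,\gamma e^{j\theta}]$. Therefore $2P^HP\le\gamma(e^{-j\theta}P+e^{j\theta}P^H)$ at every $j\omega$ with $\omega\ge0$. Taking traces gives $P=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planar}]
Inversion commutes with $\cL_0$. By Lemma~\ref{lem:planar}, every set computed in \eqref{eq:W}--\eqref{eq:Y} is the lift of its planar counterpart, and indeterminate forms occur at the same steps. Since $\SRG=\pi_0\circ\Sh$, the first assertion follows from Theorem~\ref{thm:main}(i).

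For the second assertion, Theorem~\ref{thm:main}(ii) leaves only one case to consider, in which the test fails at $\omega_0\in\{0,\infty\}$. The proof of Theorem~\ref{thm:matrix} holds over $\R$, with orthogonal in place of unitary matrices. Real types have $z\in\R$ and can be identified with $z\pm jh$. For $m\ge3$, the triangle inequalities show that their sum and product rules are $\oplus$ and $\odot$. It remains to identify the real shells.

Let $x$ be a real unit vector, and let $y$ be a real vector such that the type of $(x,y)$ lies in $\cR_i$. Then $\|y-tcx\|\le t\rho$ for some $t\in[0,1]$, with $c,\rho$ as in \eqref{eq:crho}. The real matrix $tcI+(y-tcx)x^T$ maps $x$ to $y$, and its SRG lies in $\cR_i$ by \eqref{eq:lip}. So the admissible real matrices have real shell $\cR_i$.

The matrix $M=P_r(j\omega_0)$ is real. Brickman's theorem \cite{Brickman} states that two real quadratic forms map the unit sphere of $\R^m$, for $m\ge3$, onto a convex set. For a complex unit vector $x$, the pair $(\re x^HMx,\|Mx\|^2)$ is a convex combination of the corresponding pairs for the normalized real and imaginary parts of $x$. It is therefore attained by a real unit vector. So the real shell of $M$ is $\SRG(M)$.

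The real version of Theorem~\ref{thm:matrix} now gives real matrices that make $\cN$ singular at $\omega_0$. As constant systems, they are admissible. Hence the network is not robustly stable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
The base network is stable. Fix $\omega$. We show by induction that $Y_k=\cL_{\theta_k}(\cR_k/d_k)$ as long as the numbers computed so far are positive. This is clear when $\mathcal Q_k$ is empty. Otherwise the vertex is a hub, say $i$, and
\[
X_i^{-1}=\{(z,h):\re(e^{j\theta_i}z)\ge1/\gamma_i\}\cup\{\infty\}.
\]
By \eqref{eq:arc}, loop $q\in\mathcal Q_i$ contributes to $W_i$ a lift of the set $\mathcal Z_q=\tau_q\prod_{k\in\mathcal V_q\setminus\{i\}}(\cR_k/d_k)$. The $z$-coordinates of this lift form a set between $\mathcal Z_q$ and its convex hull.

For $t>0$, we have $-t\in\cR_i\mathcal Z_q$ exactly when $\re(e^{j\theta_i}z)\le-t/\gamma_i$ for some $z\in\mathcal Z_q$. Also $0\in\mathcal Z_q$. Since $z$-coordinates add under $\boxplus$, the minimum of $\re(e^{j\theta_i}z)$ over $W_i$ equals $(d_i-1)/\gamma_i$. The half-space $X_i^{-1}$ places no restriction on $h$, so
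\[
X_i^{-1}\boxplus W_i=\{(z,h):\re(e^{j\theta_i}z)\ge d_i/\gamma_i\}\cup\{\infty\}.
\]

If $d_i>0$, this gives the asserted formula for $Y_i$, or \eqref{eq:root} when $i=r$. No indeterminate form occurs, because $W_i$ and all the sets $Y_k$ are bounded. If $d_i\le0$, then $X_i^{-1}$ meets $-W_i$. By Theorem~\ref{thm:matrix}, the subnetwork rooted at $i$ is singular for some admissible matrices. Placing the zero matrix at all other vertices makes $\cN(C)$ singular. The conclusion follows from Theorem~\ref{thm:matrix} and Proposition~\ref{prop:reduce}.
\end{proof}

\end{document}
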